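# The Minimum Diagonal Rank of Complex Rank-One Decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each term in a rank-one decomposition of a Hermitian positive semidefinite matrix has a vector of inner products with $m$ given Hermitian matrices. The least possible dimension of the span of these vectors is the minimum diagonal rank of Huang and Zhang, who bounded it by $m-2$ for $m\ge3$. We ask for its worst-case value. If any number of terms is allowed and $k$ is a power of two, we prove that the worst case is at most $k$ precisely when $m\le 5k-2$. This equivalence is false for $k=3$. For general $m$, the worst case exceeds $m/5$ and is at most $\lceil m/3\rceil$. It is at most $\lceil m/2\rceil$ if the number of terms must equal the rank.

**Keywords:** rank-one decomposition, minimum diagonal rank, Hermitian forms, Stiefel–Whitney classes.

**MSC subject classification:** 15B48, 90C22, 57R20.

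## 1 Introduction

This paper asks how much linear dependence a rank-one decomposition can force among the values of several Hermitian forms. Sturm and Zhang [12] showed that a real positive semidefinite matrix of rank $r$ is a sum of $r$ rank-one matrices having the same inner product with one given matrix. Huang and Zhang [10] showed that two matrices can be treated in the complex case.

Let $A=(A_1,\dots,A_m)$ be a tuple of Hermitian matrices, and put
$$\phi(z)=(z^{\rm H}A_1z,\dots,z^{\rm H}A_mz)\in\Re^m .$$
The *diagonal rank* of a decomposition $Z=\sum_j z_jz_j^{\rm H}$ is the dimension of the span of the vectors $\phi(z_j)$. Let $r_M(Z,A)$ be its minimum over all decompositions of $Z\succeq0$, and $r_M^0(Z,A)$ its minimum over those with exactly $\operatorname{rank}Z$ terms. Let $\rho(m)\le\rho^0(m)$ be the largest values of these two quantities over all $Z$ and $A$ of all sizes. Both are nondecreasing in $m$.

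The notion comes from formula (7) of [10]. That formula leaves the number of terms free, while the accompanying proofs use $\operatorname{rank}Z$ terms. It is evaluated there at a minimum-rank optimal solution of a semidefinite program, where it equals the rank. However, the argument of [10, Proposition 5.1] applies to every $Z$ and gives $\rho^0(m)\le m-2$ for $m\ge3$. Later work showed that a third matrix can be equalized on all but two terms [1, 9], which does not lower this bound. We know of no earlier improvement.

Our main result is that, when $k$ is a power of two,
$$\rho(m)\le k\quad\Longleftrightarrow\quad m\le 5k-2. \tag{1}$$
For $k=1$ this recovers the bound of [10] at $m=3$. The hypothesis on $k$ cannot be dropped, because $\rho(13)=4$. For every $m$ we also prove
$$\left\lfloor\frac{m+1}{5}\right\rfloor+1\le\rho(m)\le\left\lceil\frac m3\right\rceil,\qquad \rho^0(m)\le\left\lceil\frac m2\right\rceil. \tag{2}$$
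In particular, $\liminf\rho(m)/m=1/5$.

The upper bounds are topological existence results, and we give no efficient algorithm. Topology was used to improve a semidefinite rank bound by Barvinok [5]. Characteristic classes were used to find orthonormal frames with prescribed vanishing entries by An and Đoković [3] and by Blagojević and Karasev [7]. In our problem the combinations of the $A_i$ that must vanish are themselves unknown. We count solutions at one critical rank and then use convexity to reach all higher ranks. The device of carrying a mod 2 degree from one stratum to the next by a connecting homomorphism is borrowed from Bahri and Coron [4].

Section 2 contains the lower bounds. Section 3 treats the critical rank $2k$, and Section 4 completes the proof of (1). Section 5 proves the upper bounds in (2).

**Notation.** We write $\mathcal H^n$ for the $n\times n$ Hermitian matrices, $X\bullet Z=\operatorname{tr}XZ$, and $A(y)=\sum_i y_iA_i$ for $y\in\Re^m$. Put $\mathcal A_r=(\mathcal H^r)^m$ and $a_r=\dim\mathcal A_r$. Dimensions are real. Cohomology has coefficients in $\mathbf F_2$, and $H_c^*$ denotes cohomology with compact supports. The top Stiefel–Whitney class of a real vector bundle $E$ is $e(E)$, and $\int_M$ is evaluation on the mod 2 fundamental class. Real vector bundles are identified with their duals.

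## 2 Lower bounds on the diagonal rank

If $Z=VV^{\rm H}$, where $V$ has $r=\operatorname{rank}Z$ columns, every vector in a decomposition of $Z$ lies in the range of $V$. Replacing $A_i$ by $V^{\rm H}A_iV$, we may therefore assume $Z=I_r$.

Write $m=h+k$ with $h,k\ge1$. Let $G$ be the Grassmannian of $h$-dimensional subspaces of $\Re^m$, of dimension $hk$. For $Y\in G$ define the convex cone
$$K(A,Y)=\operatorname{cone}\{zz^{\rm H}: z^{\rm H}A(y)z=0\ \text{ for all }y\in Y\}.$$
Put
$$\Gamma_r=\{(A,Y)\in\mathcal A_r\times G: I_r\in K(A,Y)\},$$
and let $p_r:\Gamma_r\to\mathcal A_r$ be the projection. Then $r_M(I_r,A)\le k$ if and only if $A\in p_r(\Gamma_r)$.

By Carathéodory's theorem, each element of $K(A,Y)$ is a sum of at most $r^2$ linearly independent generators. Their traces are bounded by the trace of the sum. Hence $\Gamma_r$ is closed and semialgebraic, and $p_r$ is proper. Moreover, $\Gamma_r=\bigcup_{s=r}^{r^2}\Gamma_{r,s}$, where $\Gamma_{r,s}$ consists of the pairs for which $I_r$ is a sum of $s$ linearly independent generators.

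**Lemma 2.1** *We have $\dim\Gamma_{r,s}\le a_r+hk-r^2-s(h-2r+1)$.*

**Proof.** The matrices $V\in\mathbf C^{r\times s}$ with $VV^{\rm H}=I_r$ form a manifold of dimension $2rs-r^2$. Forgetting the phases of the columns shows that the linearly independent tuples $(z_jz_j^{\rm H})_{j\le s}$ with sum $I_r$ form a set of dimension at most $2rs-r^2-s$. The choice of $Y$ adds $hk$. Once the tuple and $Y$ are fixed, the equations $A(y)\bullet z_jz_j^{\rm H}=0$, $y\in Y$, are $sh$ independent linear conditions on $A$. □

**Theorem 2.2** *For every integer $k\ge1$, we have $\rho(5k-1)\ge k+1$.*

**Proof.** Take $h=4k-1$ and $r=2k$. Lemma 2.1 gives $\dim\Gamma_r\le a_r-k$, so $p_r$ is not onto. □

This proves the lower bound in (2) and one direction of (1). For $k=3$, one matrix fewer suffices. The subspace used below is the tangent space of Berger's positively curved 13-manifold [6].

**Proposition 2.3** *We have $\rho(13)\ge4$.*

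**Proof.** Take Dirac matrices $\gamma_1,\dots,\gamma_5\in\mathcal H^4$, so that $\gamma_i\gamma_j+\gamma_j\gamma_i=2\delta_{ij}I$. Put $\gamma(v)=\sum v_i\gamma_i$ and consider the 13-dimensional space
$$L=\left\{\begin{bmatrix}\gamma(v)&w\\ w^{\rm H}&0\end{bmatrix}:v\in\Re^5,\ w\in\mathbf C^4\right\}\subset\mathcal H^5 .$$

We first check that $L$ contains no plane of commuting matrices. If $(v,w)$ and $(v',w')$ spanned one, then
$$[\gamma(v),\gamma(v')]=w'w^{\rm H}-ww'^{\rm H}.$$
The right side has rank at most two, and the left side is invertible when $v,v'$ are independent. After a change of basis of the plane, we thus have $v'=0$ and $w'\neq0$. The same equation now makes $w$ a real multiple of $w'$, so we may take $w=0$ and $v\ne0$. Commutation then gives $\gamma(v)w'=0$, which is impossible.

Let $A_1,\dots,A_{12}$ be a basis of $L^\perp$, and let $A_{13}=0$. If an orthonormal basis $z_1,\dots,z_5$ had diagonal rank at most three, the matrices $\sum x_jz_jz_j^{\rm H}$ with $\sum x_j\phi(z_j)=0$ would contain a commuting plane in $L$. Thus, for $k=3$ and $h=10$, the tuple $A$ lies outside $p_5(\Gamma_{5,5})$. That set is closed, by compactness of the unitary group and of $G$. For $s\ge6$, Lemma 2.1 gives $\dim\Gamma_{5,s}\le a_5+5-s<a_5$. Some tuple near $A$ therefore lies outside $p_5(\Gamma_5)$. □

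## 3 A decomposition of matrices of rank 2k

Let $S$ be the tautological bundle of rank $h$ on $G$. Any $k$ independent linear functionals on $\Re^m$ give a section of $S^{\oplus k}$ with a single, transversal zero. Hence
$$\int_G e(S)^k=1. \tag{3}$$

We need the mod 2 localization formula; see [2, Chapter 5] and [11]. Let $T=\{\pm1\}^r$ act smoothly on a closed manifold $M$, and let $E$ be a real $T$-vector bundle of rank $\dim M$. Then, in the field $\mathbf F_2(x_1,\dots,x_r)$,
$$\int_M e(E)=\sum_F\int_F\frac{e_T(E|_F)}{e_T(\nu_F)}. \tag{4}$$
Here $F$ runs over the components of the fixed set, $\nu_F$ is the normal bundle, and $e_T$ is the equivariant top class. A line bundle $\eta$ over $F$ on which $t\in T$ acts by $\prod_{a\in J}t_a$ has $e_T(\eta)=e(\eta)+\sum_{a\in J}x_a$.

**Theorem 3.1** *Suppose that $k$ is a power of two, $m=5k-2$ and $r=2k$. Then $r_M^0(Z,A)\le k$ for every $A$ and every $Z\succeq0$ of rank $r$. Moreover,*
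$$p_r^*:H_c^{a_r}(\mathcal A_r)\to H_c^{a_r}(\Gamma_r)$$
*is nonzero.*

**Proof.** Here $h=4k-2$. Let $\Phi$ be the manifold of unordered sets $\Lambda$ of $r$ mutually orthogonal complex lines in $\mathbf C^r$. Its dimension is $r^2-r=hk$. Let $\Pi$ be the bundle whose fiber at $\Lambda$ is the real span of the orthogonal projections onto these lines.

The bundle $E=S\otimes\Pi$ on $G\times\Phi$ has rank $2hk=\dim(G\times\Phi)$. Each $A\in\mathcal A_r$ defines a section by
$$\sigma_A(y\otimes X)=A(y)\bullet X .$$
A zero of $\sigma_A$ gives an $r$-term decomposition of $I_r$ with all $\phi(z_j)$ in the $k$-dimensional space $Y^\perp$. We show that $\int e(E)=1$, by letting $T$ act on $\mathbf C^r$ by sign changes and trivially on $G$.

*The fixed set.* Suppose $\Lambda$ is fixed. A coordinate reflection interchanges at most one pair of its lines, because the span of each interchanged pair contains an eigenvector for $-1$. Commuting transpositions are equal or disjoint, so every $T$-orbit in $\Lambda$ has one or two elements. The span of an orbit is $T$-invariant and hence a coordinate subspace. An orbit is therefore a coordinate line or a pair
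$$\mathbf C(\mathbf e_a\pm\omega\mathbf e_b),\qquad|\omega|=1,$$
where $\mathbf e_a$ denotes a standard basis vector.

Thus the fixed components are $G\times F_\mu$, where $\mu$ is a partial matching of $\{1,\dots,r\}$ and $F_\mu$ is a product of circles $\{|\omega|=1\}/\{\pm1\}$, one for each pair in $\mu$.

The sum of the two projections in a pair is constant along the circle. Their difference spans a Möbius line bundle $\eta_{ab}$ on which $T$ acts by $t_at_b$. Put $\theta_{ab}=e(\eta_{ab})$ and $u_{ab}=x_a+x_b$. We have
$$\Pi|_{F_\mu}=\Re^{\,r-|\mu|}\oplus\bigoplus_{ab\in\mu}\eta_{ab},$$
with trivial action on the first summand. So $e_T(E)$ contains the factor $e(S)^{r-|\mu|}$, which vanishes for degree reasons unless $\mu$ is perfect. For perfect $\mu$, the class $e(S)^k$ has top degree on $G$, and
$$e_T(E|_{G\times F_\mu})=e(S)^k\prod_{ab\in\mu}(u_{ab}+\theta_{ab})^h .$$

*The normal bundle.* Fix a perfect $\mu$. The sets $\Lambda$ whose lines lie in the coordinate planes of $\mu$ form a copy of $(\mathbf{RP}^2)^k$. Indeed, two orthogonal lines in a plane correspond to the real line spanned by the difference of their projections, in the space of traceless Hermitian $2\times2$ matrices. In each factor, the fixed circle consists of the off-diagonal matrices and has normal bundle $\eta_{ab}$.

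The normal bundle of $(\mathbf{RP}^2)^k$ in $\Phi$ is trivialized equivariantly by the infinitesimal action of the skew-Hermitian matrices whose diagonal $2\times2$ blocks, with respect to $\mu$, vanish. Consequently
$$e_T(\nu)=\prod_{ab\in\mu}(u_{ab}+\theta_{ab})\prod_{a<b,\ ab\notin\mu}u_{ab}^2 .$$

*The sum.* Since $h$ is even, the coefficient of $\theta_{ab}$ in $(u_{ab}+\theta_{ab})^{h-1}$ is $u_{ab}^{h-2}$. With $\xi_a=x_a^2$, formulas (3) and (4) give
$$\int e(E)=\frac{\sum_{\mu\ \rm perfect}\ \prod_{ab\in\mu}(\xi_a+\xi_b)^{2k-1}}{\prod_{a<b}(\xi_a+\xi_b)} .$$
The numerator is the Pfaffian of $\Theta=[(\xi_a+\xi_b)^{2k-1}]_{a,b}$, whose evaluation is a case of a classical identity of Torelli. As $2k$ is a power of two, every $\binom{2k-1}{i}$ is odd. Hence $\Theta=WJW^{\rm T}$, where $W=[\xi_a^i]_{1\le a\le r,\,0\le i<r}$ and $J$ is the antidiagonal permutation matrix. It follows that $(\operatorname{Pf}\Theta)^2=(\det W)^2$. In characteristic two this gives $\operatorname{Pf}\Theta=\det W$, which is the denominator. So $\int e(E)=1$, and every $\sigma_A$ has a zero.

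For the second assertion, put $\widetilde\Gamma=\{(A,Y,\Lambda):\sigma_A(Y,\Lambda)=0\}$. The linear map $A\mapsto\sigma_A(Y,\Lambda)$ is onto for each $(Y,\Lambda)$, so $\widetilde\Gamma$ is a manifold of dimension $a_r$. Its projection to $\mathcal A_r$ is proper. At a regular value $A$, the section $\sigma_A$ is transversal to zero and thus has an odd number of zeros. The projection therefore has mod 2 degree one and is nonzero on $H_c^{a_r}$. It factors through $p_r$ by a proper map, so $p_r^*\ne0$. □

## 4 Decompositions of matrices of arbitrary rank

We now remove the restriction on the rank, at the price of allowing more terms.

**Theorem 4.1** *Suppose that $k$ is a power of two and $m\le5k-2$. Let $A_1,\dots,A_m\in\mathcal H^n$, and let $Z\succeq0$ have rank $r$. Then $Z$ has a rank-one decomposition with at most $r^2$ terms and diagonal rank at most $k$.*

We use four standard facts about locally compact semialgebraic sets; see [8].

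1. $H_c^q(X)=0$ for $q>\dim X$.
2. A closed subset $X'\subset X$ gives an exact sequence, natural for proper maps,
$$\cdots\to H_c^{q-1}(X')\to H_c^q(X\setminus X')\to H_c^q(X)\to H_c^q(X')\to\cdots .$$
3. (Vietoris–Begle.) A proper surjection with convex fibers induces an isomorphism on $H_c^*$.
4. (Leray.) Let $X$ be a locally trivial bundle over a $b$-dimensional manifold, with fiber $F$ satisfying $H_c^q(F)=0$ for $q>f$. Then $H_c^q(X)=0$ for $q>b+f$. If the base is connected and simply connected, then $H_c^{b+f}(X)\cong H_c^f(F)$, naturally for proper bundle maps over the base.

Take $m=5k-2$ and $h=4k-2$. Put
$$\epsilon_j=(2k-j)(2k-j-1)\ \text{ for }j<2k,\qquad \epsilon_j=0\ \text{ for }j\ge2k .$$

**Lemma 4.2** *Suppose that $k$ is a power of two.*

*(a) For every $r\ge1$, we have $H_c^q(\Gamma_r)=0$ for $q>a_r+\epsilon_r$.*

*(b) For every $r\ge2k$, the map $p_r^*$ is nonzero on $H_c^{a_r}(\mathcal A_r)$.*

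**Proof.** For $r<2k$, the bound of Lemma 2.1 is largest at $s=r$, where it equals $a_r+\epsilon_r$. This gives (a) in that range. Let $r\ge2k$, and assume the lemma for smaller ranks.

The idea is to let $Z$ vary. Put $\Delta=\{Z\in\mathcal H^r:Z\succeq0,\ \operatorname{tr}Z=1\}$ and
$$R=\{(A,Y,Z)\in\mathcal A_r\times G\times\Delta: Z\in K(A,Y)\},\qquad N=a_r+r^2-1 .$$
As with $\Gamma_r$, the set $R$ is closed and semialgebraic. Its projection to $\mathcal A_r\times G$ is proper and has convex fibers. Facts 1 and 3, applied to the image, give
$$H_c^q(R)=0\quad\text{for }q>a_r+hk. \tag{5}$$

Let $\Delta_j\subset\Delta$ be the manifold of matrices of rank $j$. Its dimension is $r^2-1-(r-j)^2$. Let $R_j$ be the part of $R$ over $\Delta_j$, and let $R_{\le j}=R_1\cup\dots\cup R_j$, a closed set.

Locally on $\Delta_j$ we can write $Z=V(I_j\oplus0)V^{\rm H}$, with $V$ invertible and continuous in $Z$. Then $Z\in K(A,Y)$ if and only if the leading $j\times j$ blocks of the matrices $V^{\rm H}A_iV$, together with $Y$, form a point of $\Gamma_j$. So $R_j\to\Delta_j$ is a locally trivial bundle with fiber $\Gamma_j\times\Re^{a_r-a_j}$. In these coordinates, the proper projection
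$$\pi_j:R_j\to\mathcal A_r\times\Delta_j$$
is $p_j\times{\rm id}$ on each fiber. For $j=r$ we may take $V=Z^{1/2}$ globally. Since $\Delta_r$ is an open cell,
$$H_c^{q+r^2-1}(R_r)\cong H_c^q(\Gamma_r), \tag{6}$$
and $\pi_r^*$ corresponds to $p_r^*$. For $j<r$, the induction hypothesis and Fact 4 give
$$H_c^q(R_j)=0\quad\text{for }q>N+\epsilon_j-(r-j)^2. \tag{7}$$

*Proof of (a).* For $j<r$ we have $\epsilon_j\le(r-j)(r-j-1)$, so the threshold in (7) is at most $N-1$. By Fact 2, $H_c^q(R_{\le r-1})=0$ for $q\ge N$. Also $hk=4k^2-2k\le r^2-1$, so (5) gives $H_c^q(R)=0$ for $q>N$. The exact sequence
$$H_c^{q-1}(R_{\le r-1})\to H_c^q(R_r)\to H_c^q(R)$$
shows that $H_c^q(R_r)=0$ for $q>N$. By (6), this is (a).

*Proof of (b).* The case $r=2k$ is Theorem 3.1. Let $r\ge2k+1$. For $j\le r-2$ we now have $\epsilon_j\le(r-j-1)^2$, so the threshold in (7) is at most $N-3$. Hence $H_c^{N-2}(R_{\le r-2})=0$. Since $hk\le r^2-3$, formula (5) gives $H_c^{N-1}(R)=0$. Fact 2 then yields
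$$H_c^{N-1}(R_{r-1}\cup R_r)=0 .$$
The lower connecting homomorphism in the following commutative square is therefore injective:
$$\begin{array}{ccc}
H_c^{N-1}(\mathcal A_r\times\Delta_{r-1})&\longrightarrow&H_c^{N}(\mathcal A_r\times\Delta_r)\\[2pt]
\big\downarrow{\scriptstyle\pi_{r-1}^*}&&\big\downarrow{\scriptstyle\pi_r^*}\\[2pt]
H_c^{N-1}(R_{r-1})&\longrightarrow&H_c^{N}(R_r).
\end{array}$$

The map $Z\mapsto\ker Z$ makes $\Delta_{r-1}$ a bundle over $\mathbf{CP}^{r-1}$ with convex fibers. So $\Delta_{r-1}$ is connected and simply connected. By Fact 4 and part (a) for $r-1$, the left arrow is identified with $p_{r-1}^*$ in degree $a_{r-1}$, which is nonzero by induction. Thus the right arrow is nonzero, and (b) follows from (6). □

**Proof of Theorem 4.1.** The case $Z=0$ is trivial. Appending zero matrices, we may assume $m=5k-2$. Let $r\ge2k$. If $p_r$ were not onto, its closed image would miss an open ball. The generator of $H_c^{a_r}(\mathcal A_r)$ can be supported in that ball, so its pullback would vanish. This contradicts Lemma 4.2(b).

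If $r<2k$, pad each $A_i\in\mathcal H^r$ with zeros to size $2k$, decompose $I_{2k}$, and keep the first $r$ coordinates of each vector. This decomposes $I_r$ with the same values of $\phi$. In both cases Carathéodory's theorem bounds the number of terms. □

Theorems 2.2 and 4.1 prove (1). Together with Proposition 2.3, they give the following values.

**Corollary 4.3** *If $k\ge2$ is a power of two, then $\rho(m)=k$ for $5k-6\le m\le5k-2$. Also $\rho(13)=4$.*

Theorem 4.1 also says something about homogeneous quadratic equations. For $k=1$, the next statement is the description, given by [10, Corollary 2.2], of the cone generated by the solutions of two such equations.

**Corollary 4.4** *Suppose that $k$ is a power of two, $Z\succeq0$, and $A_i\bullet Z=0$ for $i=1,\dots,5k-3$. Then there is a subspace $Y\subset\Re^{5k-3}$ of dimension $4k-2$ such that $Z$ is a sum of matrices $zz^{\rm H}$ with $z^{\rm H}A(y)z=0$ for all $y\in Y$.*

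**Proof.** Assume $Z\ne0$, and apply Theorem 4.1 with $A_{5k-2}=I$. The vectors $y$ orthogonal to all $\phi(z_j)$ form a space of dimension at least $4k-2$. Summing over $j$ gives $y_{5k-2}\operatorname{tr}Z=0$ for each such $y$. □

## 5 Decompositions with few terms

For general $k$, or when the number of terms matters, we use another construction. We make the forms $A(y)$, $y\in Y$, diagonal and traceless on $k$ mutually orthogonal subspaces, and then mix the basis vectors within each subspace. The classes involved are of the kind used in [3, 7]. Step 2 below adapts the proof of Rattray's theorem given in [7, Theorem 1].

**Theorem 5.1** *Let $k\ge1$ be any integer, let $A_1,\dots,A_m\in\mathcal H^n$, and let $Z\succeq0$ have rank $r\ge1$.*

*(a) If $m\le2k$, then $Z$ has a rank-one decomposition with exactly $r$ terms and diagonal rank at most $k$.*

*(b) If $m\le3k$, then $Z$ has a rank-one decomposition with fewer than $2r$ terms and diagonal rank at most $k$.*

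**Proof.** We may assume $Z=I_r$, $r>k$ and $m=h+k$, with $h=k$ in case (a) and $h=2k$ in case (b). Write each index $t\le r$ as $t=b(t)+k\ell(t)$ with $1\le b(t)\le k$, and put $J_b=\{t:b(t)=b\}$.

*Step 1: a characteristic number.* Let $P\subset(\mathbf{RP}^{2r-1})^r$ be the manifold of orthonormal bases $(u_1,\dots,u_r)$ of $\mathbf C^r$, each vector taken up to sign. Let $x_t$ be the class of the line bundle $\Re u_t$. The equations $u_t^{\rm H}u_{t'}=0$ cut out $P$ transversally, so its dual class is $\prod_{t<t'}(x_t^2+x_{t'}^2)$. By the Vandermonde expansion, $\int_Px^\alpha=1$ if $\alpha$ is a permutation of $(1,3,\dots,2r-1)$, and $\int_Px^\alpha=0$ otherwise. Put
$$D=\prod_b\ \prod_{t<t'\ {\rm in}\ J_b}(x_t+x_{t'}),\qquad f=\prod_t x_t^{\ell(t)+2b(t)-1}.$$
We claim that
$$\int_P D^{2k-1}f=1. \tag{8}$$

Summing the polynomial $D^{2k-1}f$ over the permutations of variables that preserve every $J_b$ gives
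$$g=D^{2k}\prod_tx_t^{2b(t)-1}.$$
The integral in (8) is therefore the sum of the coefficients of $x^\alpha$ in $g$, over the permutations $\alpha$ of $(1,3,\dots,2r-1)$ that increase along every $J_b$.

In any monomial of $g$, the exponents of the first $j$ variables of $J_b$ add up to at least $2k\binom j2+j(2b-1)$. This number is the sum of $2t-1$ over those $j$ indices. Suppose one of the above $x^\alpha$ occurs in $g$, and let $T_q$ be the set of indices carrying its $q$ smallest exponents. It meets each $J_b$ in an initial segment, so
$$\sum_{t\le q}(2t-1)=\sum_{t\in T_q}\alpha_t\ \ge\ \sum_{t\in T_q}(2t-1).$$
Hence $T_q=\{1,\dots,q\}$ for all $q$, that is, $\alpha_t=2t-1$. This is the leading monomial of $g$ for the lexicographic order $x_r>\dots>x_1$, and its coefficient is one. This proves (8).

*Step 2: unordered bases of the blocks.* Put $U_b=\operatorname{span}_\Re\{u_t:t\in J_b\}$. Let $M\to P$ be the bundle whose points specify, for each $b$, an unordered set $\Lambda_b$ of mutually orthogonal real lines spanning $U_b$. Unit vectors on all these lines again form an orthonormal basis of $\mathbf C^r$. Choosing the lines $\Re u_t$ defines a section $\iota:P\to M$.

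Define two vector bundles on $M$, each as a direct sum over $b$. The bundle $E^+$ consists of the real symmetric forms on $U_b$ with zero diagonal relative to $\Lambda_b$. The bundle $E^-$ consists of the real skew forms on $U_b$. Then $\iota^*e(E^+)=\iota^*e(E^-)=D$.

Take the symmetric form on $U_b$ with eigenvectors $u_t$ and eigenvalues $t$, and delete its diagonal relative to $\Lambda_b$. This gives a section of $E^+$ that vanishes exactly on $\iota(P)$. It is transversal, because an infinitesimal rotation in the plane of $u_t,u_{t'}$ changes only the corresponding entry, at the rate $\pm(t-t')$. Thus $e(E^+)$ is dual to $\iota(P)$.

Let $E=E^+\oplus E^-$ in case (a), and $E=E^+$ in case (b). In both cases $e(E)^h$ is a product of $2k$ classes $e(E^\pm)$, at least one of which is $e(E^+)$. So (8) gives
$$\int_M e(E)^h f=\int_P D^{2k-1}f=1. \tag{9}$$

*Step 3: the choice of $Y$.* The tuple $A$ defines a section of $S^{\oplus k}\oplus(S\otimes E)$ over $G\times M$. It sends $y\in Y$ to the following data:

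- the $k$ traces of the forms $\operatorname{Re}\,v^{\rm H}A(y)w$ on the spaces $U_b$;
- the off-diagonal parts of these forms relative to $\Lambda_b$;
- in case (a), also the forms $\operatorname{Im}\,v^{\rm H}A(y)w$ on the spaces $U_b$.

Since $e(S)^k$ has top degree on $G$, the top class of this bundle is $e(S)^ke(E)^h$. It is nonzero by (3) and (9), so the section has a zero. Label unit vectors on the lines of $\Lambda_b$ by the elements of $J_b$. We obtain $Y\in G$ and an orthonormal basis $v_1,\dots,v_r$ such that, for all $y\in Y$ and all $b$,
$$\sum_{t\in J_b}v_t^{\rm H}A(y)v_t=0,\qquad \operatorname{Re}\,v_t^{\rm H}A(y)v_{t'}=0\quad(t\ne t'\text{ in }J_b). \tag{10}$$
In case (a) the imaginary parts vanish as well.

*Step 4: mixing.* For each $b$, choose a $q\times|J_b|$ matrix $Q$ with entries of modulus one and $Q^{\rm H}Q=qI$. In case (a), take the Fourier matrix, with $q=|J_b|$. In case (b), take columns of a real Sylvester–Hadamard matrix of order $q$, where $|J_b|\le q<2|J_b|$. Put
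$$z_j=q^{-1/2}\sum_{t\in J_b}Q_{jt}v_t,\qquad j=1,\dots,q .$$
Then $\sum_jz_jz_j^{\rm H}=\sum_{t\in J_b}v_tv_t^{\rm H}$. Moreover $z_j^{\rm H}A(y)z_j=0$ for $y\in Y$, by (10); in case (b) the imaginary parts cancel because $Q$ is real. Collecting the vectors over all $b$ gives a decomposition of $I_r$ with every $\phi(z_j)$ in $Y^\perp$. □

This completes the proof of (2), which also gives $\rho(9)=3$.

Any two traceless Hermitian matrices have zero diagonals in a common orthonormal basis, but three need not [9]. If one may pass to a subspace, half of the dimension can always be kept.

**Corollary 5.2** *Every $m$-dimensional real space of traceless matrices in $\mathcal H^n$ has a subspace of dimension $\lceil m/2\rceil$ whose elements all have zero diagonal in one orthonormal basis.*

**Proof.** Apply Theorem 5.1(a) to $Z=I$ and to a basis of the space together with $A_{m+1}=I$. The combinations with zero diagonal in the resulting basis form a space of dimension at least $m+1-\lceil(m+1)/2\rceil=\lceil m/2\rceil$. They are traceless, so they do not involve $A_{m+1}$. □

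The first value of $\rho$ that we leave undetermined is $\rho(10)\in\{3,4\}$. We do not know whether $\rho(m)/m$ converges, or whether Theorem 4.1 holds with exactly $r$ terms for every $r$.
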